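# Knockoff Inference from $r$ Gaussian Releases: Optimal Sensitivity and Signal Strength in the Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Private knockoff procedures perturb statistics with Gaussian noise scaled to their worst-case sensitivity. We determine how well this can work when the statistics are arbitrary and $r$ vectors are released in turn, each chosen in light of the earlier ones. Consider the Gaussian linear model with $n$ observations, $p$ independent standard normal covariates, noise level $\sigma$, and $s$ nonzero coefficients of equal magnitude. Let the false discovery rate (FDR) level be $q\le1/4$, let $1/q\le s\le p^{1-c}$, and let $n$ be large enough that the signal-to-noise ratio at the threshold below is small. For every fixed $r$, the minimax signal strength of such procedures under $\mu$-Gaussian differential privacy is of order
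$$\sigma\sqrt{\log p}\,\Big(\frac1{\sqrt n}+\frac{s^{1/(2r+2)}}{n\mu}\Big).$$
The previously known bounds for private knockoff inference had sparsity exponents $1/2$ and $0$. The rate is attained by a knockoff procedure with finite-sample FDR control for any response distribution. Its power guarantee extends to correlated Gaussian covariates and monotone single-index models. In the same linear model, for detectable signals with bounded signal-to-noise ratio, the least $\ell_2$ sensitivity of an informative knockoff statistic grows as $s^{1/4}$ and does not depend on $p$. The procedures take exponential time.

## 1 Introduction

Variable selection asks which of the covariates $X_1,\dots,X_p$ matter for a response $Y$. Feature $j$ is null if $Y$ is independent of $X_j$ given the other covariates. Let $\mathcal S_0$ be the set of non-null features and $s=|\mathcal S_0|$. A selected set $\widehat S$ is judged by
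$$\mathrm{FDR}=\mathbb E\frac{|\widehat S\setminus\mathcal S_0|}{1\vee|\widehat S|},\qquad \mathrm{Power}=\mathbb E\frac{|\widehat S\cap\mathcal S_0|}{s}.$$
When the covariate distribution is known, the knockoff filter (Barber and Candès, 2015; Candès et al., 2018) controls the FDR in finite samples without a model for $Y$.

Cai, Fan and Gao (2025) showed that this guarantee is compatible with $\mu$-Gaussian differential privacy (GDP). They shortlist features by noisy peeling and add Gaussian noise to the surviving knockoff statistics. With marginal correlations, their power guarantee needs signals of order
$$\sqrt{\frac{\log p}n}+\frac{\sqrt s\,\log p}{n\mu}.\tag{1}$$
Their lower bound has privacy term $\sqrt{\log(p/s)}/(n\mu)$, which leaves a gap polynomial in $s$. They also bound the sensitivity of four particular statistics. This raises two questions. How small can the sensitivity of a useful knockoff statistic be? And how much is gained by releasing statistics in stages?

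Other work does not answer these questions. Peeling is the usual tool in private multiple testing (Dwork, Su and Zhang, 2021; Kuang, Gang and Xia, 2026). Its factor $\sqrt s$ is unavoidable for top-$s$ selection when no gap separates signals from nulls (Steinke and Ullman, 2017), but that lower bound does not apply under a minimum signal condition. Under such a condition, Gu and Cai (2026) find minimax rates for $(\varepsilon,\delta)$-private support recovery. They build on the propose-test-release approach of Thakurta and Smith (2013), which relies on $\delta>0$ and does not give GDP. Leeman and Manurangsi (2025), addressing a question of Steinke, study algorithms that reach the data only through Gaussian noise addition. They treat the selection of one item with an unrestricted number of rounds.

We answer both questions for procedures that publish $r$ Gaussian-perturbed vectors. The following results hold in the isotropic Gaussian linear model, under the conditions of Theorems 5 and 6.

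* The least $\ell_2$ sensitivity of a knockoff statistic with mean at least $1/2$ on signals of size $a$ is of order $\sigma s^{1/4}/(na)$.
* For fixed $r$ and $s\le p^{1-c}$, the privacy term of the minimax signal strength is of order $\sigma s^{1/(2r+2)}\sqrt{\log p}/(n\mu)$. The exponents for one, two and three releases are $1/4$, $1/6$ and $1/8$.

Consequently $r$ releases attain the non-private rate if and only if $n\mu^2\gtrsim s^{1/(r+1)}$, whereas (1) requires $n\mu^2\gtrsim s\log p$. The difference matters when $\mu$ is small, for instance when one privacy budget is shared by many responses.

Section 2 sets up the problem. Section 3 presents the procedure, its guarantees and the lower bound. Section 4 constructs the statistics and derives the optimal rates, and Section 5 discusses limitations. All proofs are in the Supplement.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $1_S$ for the indicator vector of $S$. The distance between sets is $d(S,S')=\|1_S-1_{S'}\|=|S\triangle S'|^{1/2}$. The standard normal distribution function is $\Phi$, and $I(\cdot\,;\cdot)$ is mutual information. The letters $c,C$ denote positive constants, which are universal in the theorems. Following Cai, Fan and Gao (2025), let
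$$\Theta(a)=\{\beta\in\{0,\pm a\}^p:\|\beta\|_0=s\}.$$

## 2 Preliminaries

### 2.1 Differential Privacy and Gaussian Releases

Two datasets of $n$ rows are neighbors if they differ in one row. The *sensitivity* of a statistic $F$ is the supremum of $\|F(D)-F(D')\|$ over all neighbors. A mechanism is $\mu$-GDP if its outputs on neighbors are at least as hard to tell apart as $N(0,1)$ and $N(\mu,1)$.

We use three facts from Dong, Roth and Su (2022). Adding standard Gaussian noise to a statistic of sensitivity $\mu$ is $\mu$-GDP. An adaptive composition of $\mu_l$-GDP mechanisms is $(\sum_l\mu_l^2)^{1/2}$-GDP. Post-processing preserves GDP.

**Definition 1.** An *$r$-release procedure with budget $\mu$* fixes $\mu_1,\dots,\mu_r$ with $\sum_l\mu_l^2\le\mu^2$, draws a seed independently of the data, and publishes
$$\omega_l=F_l(D;\omega_{<l})+Z_l,\qquad l=1,\dots,r.$$
The $Z_l$ are independent standard Gaussian vectors of any finite dimension. The measurable map $F_l$ may depend on the seed, and has sensitivity at most $\mu_l$ for every value of the seed and of $\omega_{<l}$. The selected set is a function of the seed and $\omega=(\omega_1,\dots,\omega_r)$.

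Such a procedure is $\mu$-GDP. Other noise scales and covariances are covered by a linear change of $F_l$. The class contains the Gaussian mechanism applied to any estimator, and $r$ steps of noisy full-batch gradient descent. Peeling with Laplace noise is not of this form.

### 2.2 Model-X Knockoff Framework

A *swap* $\pi$ of $[2p]$ exchanges $j$ and $j+p$ for every $j$ in some subset of $[p]$. A knockoff $\widetilde X$ is independent of $Y$ given $X$, and the law of $(X,\widetilde X)$ is invariant under all swaps. The rows of the data are i.i.d. throughout. A swap involving only null features leaves the law of the augmented dataset $\{(X_i,\widetilde X_i,Y_i)\}_{i\le n}$ unchanged (Candès et al., 2018).

As in Cai, Fan and Gao (2025), knockoffs are generated row by row from the seed. For each seed, neighboring datasets then have neighboring augmented datasets. We use $D$ for either.

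### 2.3 Misfit Scores

Fix an upper bound $m$ on the number of signals, and let $\mathcal M=\{S\subset[2p]:|S|\le m\}$.

**Definition 2.** *Misfit scores with sensitivity $\Delta$* are functions $\rho_S\ge0$, $S\in\mathcal M$, of the augmented dataset. Each has sensitivity at most $\Delta$, they satisfy $\rho_{\pi S}(\pi D)=\rho_S(D)$ for all swaps, and on every dataset
$$|\rho_S-\rho_{S'}|\le d(S,S')\le\rho_S+\rho_{S'}.\tag{2}$$

Thus $\rho_S$ behaves like a distance from the data to the support $S$. Scores of this type underlie the inverse sensitivity mechanism (Asi and Duchi, 2020) and robustness-to-privacy reductions (Hopkins et al., 2023). Section 4.1 gives explicit ones.

## 3 Differentially Private Knockoff Inference in $r$ Releases

We first turn the scores into a stable estimate of the support. Let $\xi_1,\dots,\xi_{2p}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. For $R>0$ define
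$$S_\xi=\arg\max_{S\in\mathcal M}\{\langle\xi,1_S\rangle-3\rho_S^2\},\qquad u=\mathbb E_\xi1_{S_\xi},\qquad\chi=\Big(1-\frac{\min_S\rho_S}R\Big)_+.\tag{3}$$
The vector $u$ holds inclusion probabilities under randomly perturbed penalties. The factor $\chi$ fades the statistic out on datasets that fit no support.

**Lemma 1.** (i) $\|u-1_S\|\le3\rho_S$ for every $S\in\mathcal M$.

(ii) Let $\Psi$ be a $1$-Lipschitz map into a Euclidean space, with $\|\Psi\|\le R^2$ on the convex hull of $\{1_S:S\in\mathcal M\}$. Then $\chi\Psi(u)$ has sensitivity at most $50R\Delta$.

A statistic of norm $R^2$ therefore costs only $R\Delta$ in sensitivity, up to a constant. This is the source of the fourth root. Averaging a perturbed maximizer is a known smoothing device (Abernethy et al., 2014; Berthet et al., 2020). Here the bounded perturbation and the squared score keep the maximizer near the best-fitting support, so $p$ does not enter the bound.

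Put $R_l=R^{l+1}$. In the first release we use
$$\Psi(u)=R_1\bigotimes_{j=1}^{2p}\big(\cos(u_j/R_1),\ \sin(u_j/R_1)\big).\tag{4}$$
This is a version of the standard truncation of a Euclidean metric (see Mendel and Naor, 2004). It roughly preserves distances up to $R_1$ and has norm $R_1$.

**Algorithm 1: Knockoff inference by successive thinning**

*Input:* augmented data, misfit scores with sensitivity $\Delta$, parameters $r,\mu,q$, and $R\ge2\vee(2m)^{1/(2r+2)}$.

1. Set $\sigma_0=50\sqrt r\,R\Delta/\mu$ and $\mathcal C_0=\mathcal M$.
2. For $l=1,\dots,r$, with fresh standard Gaussian noise $Z$:
   * If $l=1$, release $\chi\Psi(u)+\sigma_0Z$, and let $A_1(S)$ be its inner product with $\Psi(1_S)$.
   * If $l\ge2$, release $A_l(S)=R_l(1-2\rho_S/R_{l-1})_++\sigma_0Z_S$ for all $S\in\mathcal C_{l-1}$.
   * Let $\mathcal C_l$ consist of those $S\in\mathcal C_{l-1}$ with $A_l(S)>A_l(S')$ for every other $S'\in\mathcal C_{l-1}$ within distance $R_l$.
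3. Let $T$ be the member of $\mathcal C_r$, or $T=\emptyset$ if there is none. Put $\widetilde W_j=1\{j\in T\}-1\{j+p\in T\}$.

*Output:* $\widehat S=\{j:\widetilde W_j=1\}$ if $1+\#\{j:\widetilde W_j=-1\}\le q\,\#\{j:\widetilde W_j=1\}$, and $\widehat S=\emptyset$ otherwise.

Distinct members of $\mathcal C_l$ are more than $R_l$ apart. Since $\mathcal M$ has diameter at most $\sqrt{2m}\le R_r$, the last list has at most one member.

Unlike a screening step, an early release does not try to identify features. Its purpose is to leave a list of well-separated supports. Many rows must change to move the data from one listed support to another, so the next release can be larger by a factor $R$ at the same privacy cost.

**Theorem 1.** Algorithm 1 is an $r$-release procedure with budget $\mu$, and hence is $\mu$-GDP.

### 3.1 Exact Finite-Sample FDR Control

**Theorem 2.** For any valid knockoffs, any misfit scores, any $n$, and any conditional distribution of $Y$ given $X$, Algorithm 1 has $\mathrm{FDR}\le q$.

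### 3.2 Power Analysis

The next result allows an imperfect fit, measured by $t$. In Section 4, $t$ will bound the number of weak signals.

**Theorem 3.** Let $\mathcal S_1\subset[p]$ with $|\mathcal S_1|\le m$, and let $t\ge0$ satisfy
$$R\ge100\sqrt t,\qquad1+576t\le q(|\mathcal S_1|-576t).\tag{5}$$
Suppose that $\mathbb P(\rho_{\mathcal S_1}>\sqrt t)\le\alpha$ and
$$\Delta\le\frac{\mu}{2500R\sqrt{r\log(2p)}}.\tag{6}$$
Then $|\widehat S\triangle\mathcal S_1|\le576t$ with probability at least $1-\alpha-1/(2p)$.

We now show that no choice of statistics gives a better sparsity exponent.

**Theorem 4.** Assume $\mathbb EXX^T\preceq I_p$ and $p\ge24s$. Let $Y=X^T\beta+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$, or let $Y$ follow the logistic model with coefficient $\beta$ and put $\sigma=2$. Suppose an $r$-release procedure with budget $\mu$ has $\mathrm{FDR}\le1/4$ and $\mathrm{Power}\ge3/4$ at every $\beta\in\Theta(a)$. Then
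$$a\ge c\,\sigma\sqrt{\log(p/s)}\,\Big(\frac1{\sqrt n}+\frac{s^{1/(2r+2)}}{n\mu}\Big),$$
where $c$ does not depend on $r$.

The proof, in Section A.4, splits each release into two parts. One changes little when a typical signal is deleted. The other has small norm, so it carries little information in total.

Even a little information can greatly help the next release, as Algorithm 1 shows. We therefore track what the releases reveal about one signal when a random fraction of the other signals is hidden. This is the extrinsic information function of coding theory (Ashikhmin, Kramer and ten Brink, 2004). Multiplying the hidden fraction by $s^{1/(r+1)}$ after each release dilutes the second part enough for an induction.

## 4 Sensitivity Analysis of Knockoff Statistics

### 4.1 Scores Based on Sign Correlations

Suppose $\Gamma=\mathrm{Cov}(X,\widetilde X)$ has smallest eigenvalue $\lambda>0$. Let $U_i=\Gamma^{-1}(X_i,\widetilde X_i)$, and fix a function $g$ with $|g|\le1$, a level $\gamma>0$ and an integer $t\ge0$. For nonempty $B\subset[2p]$ put
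$$x_B=\max_v\frac1{n\gamma}\sum_{i=1}^n\mathrm{sgn}(v^TU_i)\,g(Y_i),$$
where $v\in\{0,\pm1\}^{2p}$ has support $B$, and put $x_\emptyset=0$.

A support fits if its subsets have large $x_B$ and subsets of its complement have small $x_B$, apart from $t$ exempt features. Accordingly, define
$$\rho_{S,E}=\max\Big\{\max_{B\subset S}\big(3\sqrt{|B|}-x_B\big),\ \max_{B\subset(S\cup E)^c}\big(x_B-\sqrt{|B|}\big)\Big\},$$
$$\rho_S=\sqrt t+\min_{S'\in\mathcal M,\ |E|\le t}\big\{\rho_{S',E}+d(S,S')\big\}.\tag{7}$$

**Condition 1.** The vector $(X,\widetilde X)$ is centered Gaussian, and $\mathbb E[g(Y)\mid X]$ is a nondecreasing function of $X^T\beta$ for some $\beta\ne0$.

Under Condition 1, write $b_0^2=\mathrm{Var}(X^T\beta)$ and
$$\kappa=\frac{\sqrt\lambda}{b_0}\,\mathbb E\big[\{2\Phi(X^T\beta/b_0)-1\}\,g(Y)\big],\qquad\mathcal S_1=\{j:\kappa|\beta_j|\ge4\gamma\}.$$

**Lemma 2.** (i) The functions (7) are misfit scores with sensitivity $2/(n\gamma)$.

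(ii) Assume Condition 1, $n\gamma^2\ge6\log(4p)$, $|\mathcal S_1|\le m$ and $|\mathrm{supp}(\beta)\setminus\mathcal S_1|\le t$. Then $\rho_{\mathcal S_1}=\sqrt t$ with probability at least $1-1/(2p)$.

(iii) In the Gaussian linear model with centered Gaussian $(X,\widetilde X)$ and $g=\mathrm{sgn}$, Condition 1 holds and $\kappa\ge\sqrt{2\lambda}/\{\pi\sqrt{\mathrm{Var}(Y)}\}$.

### 4.2 Minimax Signal Strength

Run Algorithm 1 with the scores (7) and
$$R=\max\{2,(2m)^{1/(2r+2)},100\sqrt t\},\qquad\gamma=\sqrt{\frac{6\log(4p)}n}+\frac{5000R\sqrt{r\log(2p)}}{n\mu}.\tag{8}$$
These choices involve neither the signal size nor the noise level, and the data need not be bounded.

**Theorem 5.** (a) Assume Condition 1, $|\mathcal S_1|\le m$, $|\mathrm{supp}(\beta)\setminus\mathcal S_1|\le t$ and (5). Then $|\widehat S\triangle\mathcal S_1|\le576t$ with probability at least $1-1/p$.

(b) Let $Y=X^T\beta+\varepsilon$ with $X\sim N(0,I_p)$ and independent $\varepsilon\sim N(0,\sigma^2)$. Assume $q\le1/4$, $1/q\le s\le p/24$, and, for a sufficiently large $C$,
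$$n\ge Cs\log p,\qquad n\mu\ge C\sqrt{rs\log p}\;s^{1/(2r+2)}.\tag{9}$$
Let $a_r^*$ be the infimum of those $a$ for which some $r$-release procedure with budget $\mu$ has $\mathrm{FDR}\le q$ and $\mathrm{Power}\ge3/4$ throughout $\Theta(a)$. Then
$$c\sqrt{\log(p/s)}\Big(\frac1{\sqrt n}+\frac{s^{1/(2r+2)}}{n\mu}\Big)\le\frac{a_r^*}\sigma\le C\sqrt{\log p}\Big(\frac1{\sqrt n}+\frac{\sqrt r\,s^{1/(2r+2)}}{n\mu}\Big).$$

For fixed $r$ and $s\le p^{1-c}$ the two sides have the same order. Condition (9) says that $sa^2$ is small compared with $\sigma^2$ when $a$ is at this threshold.

Part (a) shows that the upper bound needs neither independent covariates nor linearity. Subject to (5), it also tolerates $O(m^{1/(r+1)})$ weak signals with no change in order. For $r=\lceil\log s\rceil$ and $s\le p^{1-c}$, the upper bound is within a factor $O(\sqrt{\log s})$ of the lower bound of Cai, Fan and Gao (2025) for all $\mu$-GDP procedures.

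### 4.3 The Optimal Knockoff Statistic

A *knockoff statistic* is a map $W$ from augmented datasets to $\mathbb R^p$ such that a swap changes the signs of the swapped coordinates and leaves the others unchanged.

**Theorem 6.** Consider the linear model of Theorem 5(b) with $p\ge2s$, and let $\widetilde X$ be an independent copy of $X$.

(a) If $31\sigma\sqrt{\log(4p)/n}\le a\le\sigma/\sqrt s$, there is a knockoff statistic $W\in[-1,1]^p$ with sensitivity at most $1800\,\sigma s^{1/4}/(na)$ such that, for every $\beta\in\Theta(a)$, we have $W=1_{\mathcal S_0}$ with probability at least $1-1/(2p)$. In particular $\mathbb EW_j\ge1/2$ for $j\in\mathcal S_0$.

(b) Every knockoff statistic with $\mathbb EW_j\ge1/2$ for all $\beta\in\Theta(a)$ and $j\in\mathcal S_0$ has sensitivity at least $\sigma s^{1/4}/(6na)$.

The statistic in (a) is $W_j=\chi\,(u_j-u_{j+p})$. It can be perturbed and passed to the knockoff filter with no screening or peeling. On the same scale, clipped marginal correlations have sensitivity at least of order $\sigma\sqrt p/(na)$, or $\sigma\sqrt s/(na)$ after perfect screening.

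Theorem 6 is a statement about extending a map from typical datasets to all datasets. In this respect it is related to the Lipschitz extension problem of Johnson and Lindenstrauss (1984).

## 5 Discussions

We have found the optimal sensitivity of knockoff statistics in the isotropic Gaussian linear model, and the minimax signal strength for each fixed number of Gaussian releases. Several questions remain.

The upper bounds are information-theoretic. Computing (3) and (7) involves a search over supports, Algorithm 1 releases vectors of exponential dimension, and the constants are not optimized. We do not know which exponents $r$ releases can reach in polynomial time.

When $r$ grows, the bounds in Theorem 5(b) differ by a factor $\sqrt r$. Theorem 4 concerns the procedures of Definition 1, and does not restrict other GDP mechanisms. Finally, the factor $\sqrt t$ in (8) is in line with the lower bound of Steinke and Ullman (2017) for selection without a gap, but we have not proved that it is optimal.

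---

# Supplement

Section A proves the theorems, and Section B proves the lemmas.

## A Proof of Theorems

The map (4) has norm $R_1=R^2$. Its partial derivatives are orthonormal, so it is $1$-Lipschitz. Moreover
$$\langle\Psi(u),\Psi(u')\rangle=R_1^2\prod_j\cos\{(u_j-u_j')/R_1\}.\tag{A.1}$$
Let $w=d(S,S')^2$. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we have $\|\Psi(1_S)-\Psi(1_{S'})\|^2\ge2R_1^2(1-e^{-w/(2R_1^2)})$. As $1-e^{-y}\ge y/4$ on $[0,2]$,
$$\|\Psi(1_S)-\Psi(1_{S'})\|\ge d(S,S')/2\quad\text{whenever }d(S,S')\le2R_1.\tag{A.2}$$

### A.1 Proof of Theorem 1

The first statistic has sensitivity at most $50R\Delta$ by Lemma 1.

For $l\ge2$, the list $\mathcal C_{l-1}$ is a function of the earlier releases, and its members are more than $R_{l-1}$ apart. By (2), on any dataset at most one member has $\rho_S<R_{l-1}/2$. The $l$th statistic therefore has at most one nonzero coordinate. Between neighbors at most two coordinates change, each by at most $2\Delta R_l/R_{l-1}=2R\Delta$. Its sensitivity is thus also at most $50R\Delta$.

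Pad these statistics with zeros so that they are indexed by $\mathcal M$, and divide every release by $\sigma_0$. Definition 1 then holds with $\mu_l=\mu/\sqrt r$. ∎

### A.2 Proof of Theorem 2

Let $\pi$ be a swap. The scores are equivariant and $\xi$ is exchangeable, so $u(\pi D)=\pi u(D)$ and $\chi(\pi D)=\chi(D)$. By (A.1), the Gaussian vector $(A_1(\pi S))_S$ computed from $\pi D$ has the same mean and covariance as $(A_1(S))_S$ computed from $D$. The thinning rule and the later releases commute with $\pi$ in the same sense.

By induction, $T$ computed from $\pi D$ has the law of $\pi T$ computed from $D$. Applying $\pi$ to $T$ changes the signs of the swapped coordinates of $\widetilde W$.

Swaps of null features preserve the law of $D$. Hence the law of $\widetilde W$ is invariant under sign changes of null coordinates. Let $V_\pm$ count the null $j$ with $\widetilde W_j=\pm1$. Given $V_++V_-=k$, the count $V_+$ is binomial$(k,1/2)$, so $V_+/(1+V_-)$ has conditional mean $1-2^{-k}$.

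If $\widehat S\ne\emptyset$, then $|\widehat S|\ge(1+V_-)/q$. Therefore $\mathrm{FDR}\le q\,\mathbb E\{V_+/(1+V_-)\}\le q$. ∎

### A.3 Proof of Theorem 3

Fix a dataset with $\rho_{\mathcal S_1}\le\sqrt t$. Then $\chi\ge1/2$, and Lemma 1 gives $\|\Psi(u)-\Psi(1_{\mathcal S_1})\|\le3\sqrt t$. By (6), $\sigma_0^{-2}\ge2500\log(2p)$.

*The first release.* Take $S\in\mathcal M$ with $24\sqrt t<d(S,\mathcal S_1)\le2R_1$, and put $w=d(S,\mathcal S_1)^2$ and $z=\Psi(1_{\mathcal S_1})-\Psi(1_S)$. By (A.2), $\|z\|\ge\sqrt w/2\ge12\sqrt t$. Since $\Psi$ has constant norm, $\langle\Psi(1_{\mathcal S_1}),z\rangle=\|z\|^2/2$. Thus $A_1(\mathcal S_1)-A_1(S)$ is normal with standard deviation $\sigma_0\|z\|$ and mean
$$\chi\langle\Psi(u),z\rangle\ge\tfrac12\big(\|z\|^2/2-3\sqrt t\,\|z\|\big)\ge\|z\|^2/8.$$
It is nonpositive with probability at most $\exp\{-w/(512\sigma_0^2)\}\le(2p)^{-4w}$. At most $(2p)^w$ sets lie at squared distance $w$ from $\mathcal S_1$. So, except with probability $\sum_{w\ge1}(2p)^{-3w}$, all these $S$ have $A_1(S)<A_1(\mathcal S_1)$.

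Let $S^\circ$ maximize $A_1$ over the members of $\mathcal M$ within distance $24\sqrt t$ of $\mathcal S_1$. It is almost surely unique. Since $24\sqrt t\le R_1$, every set within $R_1$ of $S^\circ$ is within $2R_1$ of $\mathcal S_1$. On the event above, therefore, $S^\circ\in\mathcal C_1$. By (2) and (5), $\rho_{S^\circ}\le25\sqrt t\le R/4$.

*The later releases.* Let $l\ge2$, condition on the earlier releases, and suppose $S^\circ\in\mathcal C_{l-1}$. Then $A_l(S^\circ)$ has mean at least $R_l/2$. All other $A_l(S)$ have mean zero, by Section A.1. A given competitor matches or beats $S^\circ$ with probability at most
$$\exp\{-R_l^2/(16\sigma_0^2)\}\le(2p)^{-4R_l^2}.$$
There are at most $2(2p)^{R_l^2}$ competitors within distance $R_l$, and $R_l^2\ge l$. So $S^\circ\notin\mathcal C_l$ with probability at most $2(2p)^{-3l}$.

*The output.* The total failure probability is at most $3\sum_{w\ge1}(2p)^{-3w}\le1/(2p)$. Otherwise $T=S^\circ$ and $|T\triangle\mathcal S_1|\le576t$. Then $\widetilde W$ differs from $1_{\mathcal S_1}$ in at most $576t$ coordinates. By (5) the output is $\{j:\widetilde W_j=1\}$, which proves the claim. ∎

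### A.4 Proof of Theorem 4

Let $N=\lfloor p/s\rfloor$, and label $sN$ of the features by pairs $(j,k)\in[s]\times[N]$. For $\theta\in[N]^s$ and $b\in[0,1]^s$, let $\beta(\theta,b)$ have entry $ab_j$ at $(j,\theta_j)$ and zeros elsewhere. Draw $\theta$ uniformly, and generate $D$ from $\beta(\theta):=\beta(\theta,\mathbf 1)\in\Theta(a)$.

For a statistic $F$ write $\bar F(\beta)=\mathbb E_\beta F(D)$. Given $J\subset[s]$ and $\tau\in(0,1]$, draw $b$ with independent coordinates as follows. For $j\in J$, set $b_j=0$. For $j\notin J$, let $b_j$ be uniform on $[0,1]$ with probability $\tau$, and equal to $1$ otherwise. Put
$$G_J(\theta)=\mathbb E_b\,\bar F(\beta(\theta,b)).$$
This depends on $\theta$ only through $\theta_{-J}=(\theta_j)_{j\notin J}$.

**Lemma 3.** Let $F$ have sensitivity at most $\Delta$, and put $M=n\Delta a/\sigma$. For every $\theta$, the map $b\mapsto\bar F(\beta(\theta,b))$ is $M$-Lipschitz, and
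$$\|\bar F(\beta(\theta))-G_J(\theta)\|^2\le M^2(|J|+\tau s),\qquad\sum_{j\notin J}\|G_J(\theta)-G_{J\cup\{j\}}(\theta)\|^2\le\frac{M^2}\tau.$$

We condition on the seed in Steps 1 and 2. Put
$$M_l=\frac{n\mu_la}\sigma,\qquad M=\frac{n\mu a}\sigma,\qquad\nu=n\mu^2,\qquad K=s^{1/(r+1)}.$$
Define $\bar F_l(\,\cdot\,;\omega_{<l})$ by holding $\omega_{<l}$ fixed and averaging over a fresh dataset. Since the procedure reuses $D$, we need to control
$$e_l=\mathbb E\|F_l(D;\omega_{<l})-\bar F_l(\beta(\theta);\omega_{<l})\|^2.$$

**Lemma 4.** $\sum_le_l\le\nu^2+3\nu$.

**Step 1: one release.** Let $J_\tau$ contain each element of $[s]$ independently with probability $\tau$. Define
$$h_l(\tau)=\sum_{j=1}^s\mathbb E_{J_\tau}\,I\big(\theta_j;\omega_{\le l}\mid\theta_{-(J_\tau\cup\{j\})}\big).$$
Then $h_0=0$ and $h_r(1)=\sum_jI(\theta_j;\omega)$. We claim that for $0<\tau<\tau'\le1$,
$$h_l(\tau')\le h_{l-1}(\tau)+\frac{M_l^2}{\tau(1-\tau)}+\frac{4M_l^2\tau s+2e_l}{\tau'-\tau}.\tag{A.3}$$

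Fix disjoint sets $J,V\subset[s]$, and write $\vartheta=\theta_{-(J\cup V)}$. For any random variable $\Omega$ and $j\notin B$, independence gives $I(\theta_j;\Omega\mid\theta_B)=I(\theta_j;\Omega,\theta_B)$, which is nondecreasing in $B$. The chain rule therefore yields
$$\sum_{j\in V}I(\theta_j;\Omega\mid\vartheta)\le I(\theta_V;\Omega\mid\vartheta)\le\sum_{j\in V}I\big(\theta_j;\Omega\mid\theta_{-(J\cup\{j\})}\big).\tag{A.4}$$

Form $G_J$ from $F_l(\,\cdot\,;\omega_{<l})$ with rate $\tau$. We may realize $\omega_l=\omega'+\omega''$, where
$$\omega'=G_J(\theta)+Z',\qquad\omega''=F_l(D;\omega_{<l})-G_J(\theta)+Z'',$$
and $Z',Z''$ are independent $N(0,\frac12I)$ vectors.

We bound conditional information by the expected Kullback–Leibler divergence to a reference law that depends only on the conditioning variables. The divergence between $N(x,\frac12I)$ and $N(x',\frac12I)$ is $\|x-x'\|^2$. The reference means $G_{J\cup\{j\}}(\theta)$ and $0$ give, respectively,
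$$I\big(\theta_j;\omega'\mid\omega_{<l},\theta_{-(J\cup\{j\})}\big)\le\mathbb E\|G_J-G_{J\cup\{j\}}\|^2,$$
$$I(\theta_V;\omega''\mid\omega_{<l},\omega',\vartheta)\le\mathbb E\|F_l-G_J\|^2\le2e_l+2M_l^2(|J|+\tau s).$$
The last inequality uses Lemma 3. That lemma holds for every $\theta$ and every $\omega_{<l}$, so their dependence causes no difficulty.

Now apply the left half of (A.4) with $\Omega=\omega_{\le l}$. Replace $\omega_l$ by $(\omega',\omega'')$ and split off $\omega''$ by the chain rule. Then apply the right half of (A.4) with $\Omega=(\omega_{<l},\omega')$. This gives
$$\begin{aligned}\sum_{j\in V}I(\theta_j;\omega_{\le l}\mid\vartheta)\le{}&\sum_{j\in V}I\big(\theta_j;\omega_{<l}\mid\theta_{-(J\cup\{j\})}\big)+\sum_{j\in V}\mathbb E\|G_J-G_{J\cup\{j\}}\|^2\\&+2e_l+2M_l^2(|J|+\tau s).\end{aligned}$$

Place each index independently in $J$ with probability $\tau$ and in $V$ with probability $\tau'-\tau$, and average. The two information sums become $(\tau'-\tau)h_l(\tau')$ and $(\tau'-\tau)h_{l-1}(\tau)$. Given $J$, each $j\notin J$ lies in $V$ with probability $(\tau'-\tau)/(1-\tau)$. By Lemma 3 the remaining sum thus averages to at most $(\tau'-\tau)M_l^2/\{\tau(1-\tau)\}$. Since $\mathbb E|J|=\tau s$, (A.3) follows.

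**Step 2: iteration.** Suppose first that $K\ge2$. In release $l$ take $\tau=K^l/s$ and $\tau'=K^{l+1}/s$, so that $\tau'=1$ when $l=r$. Since $K/s\le\tau\le1/2$,
$$\frac1{\tau(1-\tau)}\le\frac{2s}K,\qquad\frac\tau{\tau'-\tau}\le\frac2K,\qquad\frac1{\tau'-\tau}\le\frac{2s}{K^2}.$$
Sum (A.3) over $l$, and use $\sum_lM_l^2\le M^2$ and Lemma 4:
$$\frac1s\sum_jI(\theta_j;\omega)\le\frac{10M^2}K+\frac{4(\nu^2+3\nu)}{K^2}.\tag{A.5}$$

If $K<2$, let $\beta^{-j}$ be $\beta(\theta)$ with its $j$th signal deleted. The chain rule and the Lipschitz bound of Lemma 3 give
$$I(\theta_j;\omega)\le I(\theta_j;\omega\mid\theta_{-j})\le\frac12\sum_l\mathbb E\|F_l(D;\omega_{<l})-\bar F_l(\beta^{-j};\omega_{<l})\|^2\le M^2+\sum_le_l.$$
So (A.5) holds in this case too.

**Step 3: selection requires information.** The seed is independent of $\theta$. Hence (A.5) also bounds $\bar I:=s^{-1}\sum_jI(\theta_j;\widehat S)$, with the seed averaged out.

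Let $S'=\widehat S$ if $|\widehat S|\le4s$, and $S'=\emptyset$ otherwise. When $|\widehat S|>4s$, more than $3/4$ of the selections are false, so this event has probability at most $1/3$. Thus $\mathbb E|S'\cap\mathcal S_0|/s\ge3/4-1/3>1/3$.

Averaged over $j$, the event $(j,\theta_j)\in S'$ therefore has probability at least $1/3$. If $S'$ and $\theta$ were independent, this average would be at most $4/N$. Data processing and joint convexity of the binary divergence $\mathrm{kl}$ give
$$\bar I\ge\mathrm{kl}(1/3\,\|\,4/N)\ge c_0\log N\tag{A.6}$$
for all $N\ge24$ and a universal $c_0\in(0,1)$.

In both models, the divergence between the laws of $D$ under $\beta(\theta)$ and $\beta^{-j}$ is at most $na^2/(2\sigma^2)$. Hence $I(\theta_j;\widehat S)\le I(\theta_j;D\mid\theta_{-j})\le na^2/(2\sigma^2)$, and (A.6) gives
$$a\ge\sigma\sqrt{2c_0\log N/n}.\tag{A.7}$$

If $\nu>c_0K/16$, then $\sqrt K/(n\mu)\le4/\sqrt{c_0n}$, and (A.7) proves the theorem. Otherwise the last term of (A.5) is at most $16\nu/K\le c_0\le\frac12c_0\log N$. Comparing (A.5) with (A.6) yields $M^2\ge c_0K\log N/20$, that is,
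$$a\ge\sigma\sqrt{c_0\log N/20}\;\frac{s^{1/(2r+2)}}{n\mu}.$$
Together with (A.7), this completes the proof. ∎

### A.5 Proof of Theorem 5

(a) By (8), the sensitivity $\Delta=2/(n\gamma)$ satisfies (6), and $n\gamma^2\ge6\log(4p)$. Combine Lemma 2 with Theorem 3.

(b) The lower bound is Theorem 4. For the upper bound take independent knockoffs, $g=\mathrm{sgn}$, $m=s$ and $t=0$. Then $\lambda=1$ and $R\le2s^{1/(2r+2)}$. For large $C$, (9) implies $16\pi^2s\gamma^2\le1$. If $a\ge4\pi\sigma\gamma$, it follows that $2a^2\ge16\pi^2\gamma^2(\sigma^2+sa^2)$. By Lemma 2(iii), $\kappa a\ge4\gamma$, so $\mathcal S_1=\mathcal S_0$.

Condition (5) reduces to $qs\ge1$. Part (a) gives power at least $1-1/p\ge3/4$, and Theorems 1 and 2 supply the other requirements. Thus $a_r^*\le4\pi\sigma\gamma$. ∎

### A.6 Proof of Theorem 6

(a) Use (7) with $g=\mathrm{sgn}$, $m=s$, $t=0$ and $\gamma=a/(4\pi\sigma)$. Use (3) with $R=s^{1/4}$, and set $W_j=\chi(u_j-u_{j+p})$. This is a knockoff statistic by the equivariance noted in Section A.2.

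The map $u\mapsto(u_j-u_{j+p})_j/\sqrt2$ is $1$-Lipschitz and has norm at most $\|u\|\le\sqrt s=R^2$. By Lemma 1(ii), the sensitivity of $W$ is at most
$$50\sqrt2\,s^{1/4}\cdot\frac2{n\gamma}\le\frac{1800\,\sigma s^{1/4}}{na}.$$

The assumptions on $a$ give $n\gamma^2\ge6\log(4p)$ and $\mathrm{Var}(Y)\le2\sigma^2$. Hence $\kappa a\ge4\gamma$, and Lemma 2 shows that $\rho_{\mathcal S_0}=0$ with probability at least $1-1/(2p)$. On this event $\chi=1$, and $u=1_{\mathcal S_0}$ by Lemma 1(i). Finally $\mathbb EW_j\ge1-1/p\ge1/2$ for $j\in\mathcal S_0$.

(b) Let $W$ have finite sensitivity $\Delta$, and let $F$ be its average over the knockoff seed. Then $F$ has sensitivity at most $\Delta$. Its mean is zero at null features by symmetry, and at least $1/2$ at signals.

Use the prior of Section A.4, where now $N\ge2$, and let $\mathrm{Var}$ denote the trace of the covariance over $\theta$. For an independent copy $\theta'$,
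$$\mathrm{Var}\,\bar F(\beta(\theta))=\tfrac12\mathbb E\|\bar F(\beta(\theta))-\bar F(\beta(\theta'))\|^2\ge\tfrac s4(1-1/N)\ge s/8.$$

Apply Lemma 3 with $J=\emptyset$, $\tau=s^{-1/2}$ and $M=n\Delta a/\sigma$. Since $G_{\{j\}}$ does not depend on $\theta_j$, the Efron–Stein inequality gives
$$\mathrm{Var}\,G_\emptyset\le\sum_j\mathbb E\|G_\emptyset-G_{\{j\}}\|^2\le M^2\sqrt s.$$
Also $\|\bar F(\beta(\theta))-G_\emptyset\|^2\le M^2\sqrt s$. Hence $s/8\le4M^2\sqrt s$, so $M\ge s^{1/4}/6$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

The maximizer $S_\xi$ is almost surely unique, because $\xi$ has a density. For any $S\in\mathcal M$, optimality, $|\xi_j|\le1$ and (2) give
$$3(\rho_{S_\xi}^2-\rho_S^2)\le\langle\xi,1_{S_\xi}-1_S\rangle\le d(S_\xi,S)^2\le(\rho_{S_\xi}+\rho_S)^2.$$
Therefore
$$\rho_{S_\xi}\le2\rho_S.\tag{B.1}$$
By (2), $d(S_\xi,S)\le3\rho_S$, and averaging over $\xi$ proves (i).

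For (ii), suppose first that $\Delta>R$. The sensitivity is then at most $2R^2\le2R\Delta$. So assume $\Delta\le R$, and mark with primes the quantities computed from a neighbor $D'$. Since $|\chi-\chi'|\le\Delta/R$,
$$\|\chi\Psi(u)-\chi'\Psi(u')\|\le R\Delta+\min(\chi,\chi')\,\|u-u'\|.\tag{B.2}$$
We may assume $\chi,\chi'>0$, so that both minimal scores are below $R$.

Let $H(\xi)$ be the maximum value in (3). Use $S_\xi$ as a candidate for $H'$. By (B.1), $\rho_{S_\xi}\le2R$, so
$$H-H'\le3\{(\rho_{S_\xi}+\Delta)^2-\rho_{S_\xi}^2\}\le3(4R\Delta+\Delta^2)\le15R\Delta.$$
By symmetry, $|H-H'|\le15R\Delta$.

The function $H$ is Lipschitz in $\xi$, with $\partial_jH=1\{j\in S_\xi\}$ almost everywhere. The density of $\xi_j$ vanishes at $\pm1$, so integration by parts gives
$$u_j=\mathbb E[H\zeta_j],\qquad\zeta_j=\pi\tan(\pi\xi_j/2).$$
The $\zeta_j$ are independent with mean zero and variance $\pi^2$. Bessel's inequality yields
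$$\|u-u'\|^2=\sum_j\big(\mathbb E[(H-H')\zeta_j]\big)^2\le\pi^2(15R\Delta)^2.$$
Substitute this in (B.2) and use $1+15\pi<50$. ∎

### B.2 Proof of Lemma 2

(i) Each $x_B$ has sensitivity at most $2/(n\gamma)$, and maxima and minima preserve this bound. The matrix $\Gamma$ commutes with swaps, which gives equivariance. Taking $B=\emptyset$ shows $\rho_{S,E}\ge0$. The left inequality in (2) follows from (7) and the triangle inequality.

For the right inequality, take two pairs $(S,E)$ and $(S',E')$, labeled so that $|S\setminus S'|\ge|S\triangle S'|/2$. The set $B=S\setminus(S'\cup E')$ occurs in the first maximum for $(S,E)$ and in the second for $(S',E')$. Hence
$$\rho_{S,E}+\rho_{S',E'}\ge2\sqrt{|B|}\ge2\sqrt{|S\setminus S'|}-2\sqrt t\ge d(S,S')-2\sqrt t.$$
Apply this to the two minimizing pairs in (7), and use the triangle inequality.

(ii) Let $Z=X^T\beta/b_0$, and write $\mathbb E[g(Y)\mid X,\widetilde X]=\eta(Z)$ with $\eta$ nondecreasing. For $v\in\{0,\pm1\}^{2p}$ with support $B\neq\emptyset$, put $m_v=\mathbb E[\mathrm{sgn}(v^TU)g(Y)]$. We have
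$$\mathrm{Cov}(U,X^T\beta)=(\beta,0),\qquad\mathrm{Var}(v^TU)=v^T\Gamma^{-1}v\le|B|/\lambda.$$
If $B$ misses $\mathrm{supp}(\beta)$, then $v^TU$ is independent of $Z$, and $m_v=0$.

If $B\subset\mathcal S_1$, take $v_j=\mathrm{sgn}(\beta_j)$ on $B$. The correlation $\varrho$ between $v^TU$ and $Z$ is then at least $\sqrt\lambda\sum_{j\in B}|\beta_j|/(b_0\sqrt{|B|})$. The function
$$\psi(z)=\mathbb E[\mathrm{sgn}(v^TU)\mid Z=z]=2\Phi\big(\varrho z/\sqrt{1-\varrho^2}\big)-1$$
is odd, and is read as $\mathrm{sgn}(z)$ if $\varrho=1$. For $z\ge0$, concavity gives $\psi(z)\ge2\Phi(\varrho z)-1\ge\varrho\{2\Phi(z)-1\}$. Since $\eta(z)\ge\eta(-z)$ for $z\ge0$,
$$m_v=\mathbb E\big[\psi(Z)\{\eta(Z)-\eta(-Z)\};Z>0\big]\ge\varrho\,\mathbb E[\{2\Phi(Z)-1\}\eta(Z)]\ge4\gamma\sqrt{|B|}.$$

At most $(4p)^k$ vectors $v$ have $k$ nonzero entries. By Hoeffding's inequality, every sample average is within $\gamma\sqrt{|B|}$ of its mean $m_v$, except with probability
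$$\sum_{k\ge1}2(4p)^ke^{-n\gamma^2k/2}\le\sum_{k\ge1}2(4p)^{-2k}\le\frac1{2p}.$$
On this event, $x_B\ge3\sqrt{|B|}$ for $B\subset\mathcal S_1$, and $x_B\le\sqrt{|B|}$ for $B$ disjoint from $\mathrm{supp}(\beta)$. So $\rho_{\mathcal S_1,E}=0$ for $E=\mathrm{supp}(\beta)\setminus\mathcal S_1$, and $\rho_{\mathcal S_1}=\sqrt t$.

(iii) Here $\mathbb E[\mathrm{sgn}(Y)\mid X]=2\Phi(X^T\beta/\sigma)-1$ is nondecreasing in $X^T\beta$. Let $Z'$ be an independent standard normal, so that $2\Phi(Z)-1=\mathbb E[\mathrm{sgn}(Z+Z')\mid Z]$. The arcsine formula for Gaussian signs gives
$$\mathbb E[\{2\Phi(Z)-1\}\mathrm{sgn}(Y)]=\frac2\pi\arcsin\frac{b_0}{\sqrt{2\mathrm{Var}(Y)}}\ge\frac{\sqrt2\,b_0}{\pi\sqrt{\mathrm{Var}(Y)}}.\qquad∎$$

### B.3 Proof of Lemma 3

We first bound the Jacobian of $\bar F$. This step is a Cramér–Rao form of the score attack of Cai, Wang and Zhang (2023).

A statistic of finite sensitivity is bounded, so we may differentiate under the expectation. In both models the score $\ell=\nabla_\beta\log p_\beta(D)$ has mean zero and covariance at most $(n/\sigma^2)I_p$. For each component $f$ of $F$ we have $\nabla\bar f=\mathbb E[(f-\bar f)\ell]$. The Cauchy–Schwarz inequality gives $\|\nabla\bar f\|^2\le(n/\sigma^2)\mathrm{Var}(f)$.

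By the Efron–Stein inequality, these variances sum to at most $n\Delta^2/2$. Writing $\phi(b)=\bar F(\beta(\theta,b))$, we obtain
$$\sum_{j=1}^s\|\partial_j\phi(b)\|^2\le M^2\qquad\text{for all }b\in[0,1]^s.\tag{B.3}$$
In particular $\phi$ is $M$-Lipschitz. Jensen's inequality now gives
$$\|\phi(\mathbf 1)-G_J\|^2\le M^2\,\mathbb E\|\mathbf 1-b\|^2\le M^2(|J|+\tau s).$$

For $j\notin J$, the vector $G_{J\cup\{j\}}$ is obtained from $G_J$ by resetting $b_j$ to zero. Hence
$$\|G_J-G_{J\cup\{j\}}\|^2\le\mathbb E\int_0^1\|\partial_j\phi(x,b_{-j})\|^2\,dx\le\frac1\tau\,\mathbb E\|\partial_j\phi(b)\|^2.$$
The last step holds because the law of $b_j$ dominates $\tau$ times the uniform law. Sum over $j\notin J$ and apply (B.3). ∎

### B.4 Proof of Lemma 4

We use the information bound on adaptive bias of Russo and Zou (2016). Condition on $\theta$ throughout, so that the rows $D_i$ are independent.

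By the chain rule, the laws of $\omega$ on two neighboring datasets have Kullback–Leibler divergence at most $\sum_l\mu_l^2/2\le\mu^2/2$. The argument for the right half of (A.4) therefore gives
$$I(D;\omega)\le\sum_iI(D_i;\omega\mid D_{-i})\le\nu/2.$$

For a fixed value of $\omega$, let $F_\omega$ be the concatenation of the maps $F_l(\,\cdot\,;\omega_{<l})$. It has sensitivity at most $\mu$. Put $Q=\|F_\omega(D)-\bar F_\omega(\beta(\theta))\|$.

With $\omega$ still fixed, the Efron–Stein inequality gives $(\mathbb EQ)^2\le\nu/2$. McDiarmid's inequality gives $\mathbb P\{(Q-\mathbb EQ)_+^2>\nu y\}\le e^{-2y}$. Since $Q^2\le\nu+2(Q-\mathbb EQ)_+^2$,
$$\mathbb E\exp\{Q^2/(2\nu)\}\le2\sqrt e.$$

Under the actual joint law of $(D,\omega)$, the Donsker–Varadhan inequality now yields
$$\mathbb EQ^2\le2\nu\{I(D;\omega)+\log(2\sqrt e)\}\le\nu^2+3\nu.$$
Averaged over $\theta$, the left side is $\sum_le_l$. ∎
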